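# A Cube-Root Law for Concealing Monotone Targeting from Independent Accounts

Claude

*Autonomous unpublished manuscript*

A web transparency tool fills accounts with random inputs and looks for inputs that predict an ad. In the model of Ducoffe, Lécuyer, Chaintreau and Geambasu, a targeted account receives the ad with probability at least $p_{\rm in}$, and any other account with probability at most $p_{\rm out}$. The service is otherwise free, and it can use this freedom to erase every correlation between the ad and a small set of inputs. How strong can targeting be while it hides in this way?

We answer this for monotone rules on $k$ inputs. Let $\gamma=p_{\rm in}-p_{\rm out}$. Let $D$ be the least integer such that every nonconstant rule must leave a correlation with some $D$ inputs, at some density of the random accounts. We prove that
$$D=\Theta\big(k^{1/3}\ln^{2/3}(1/\gamma)\big).$$
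This holds for $(\ln k)^{3/2}/\sqrt k\lesssim\ln(1/\gamma)\lesssim k$, provided that neither $p_{\rm out}$ nor $1-p_{\rm in}$ is exponentially small in the right-hand side. In particular, $D=\Theta(k^{1/3})$ for any fixed $0<p_{\rm out}<p_{\rm in}<1$. For fixed and known $k,p_{\rm in},p_{\rm out}$, a rule hidden among $N$ inputs can be identified with $O(\ln N)$ accounts and $O(N^D\ln N)$ operations. Statistical query algorithms of constant tolerance need $\Omega(N^D)$ queries if their accounts are independent and treat all inputs alike.

## 1. QUICK OVERVIEW

**A primer on concealed targeting.**

Tools such as XRay [2] and Sunlight [3] put each input in each account independently, with a probability $\alpha$ that we call the *density*. Ducoffe et al. [1] showed that $O(\ln N)$ observations identify a monotone DNF of size $s$ and width $w$ in $O(N^{s+w}\ln N)$ operations, if the ratio $p_{\rm out}/p_{\rm in}$ is below a certain bound. They put forward the tradeoff between effective and concealed targeting as the quantity that a science of transparency should measure, and asked for the exact conditions under which opacity can be prevented.

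Their oracle is a version of Massart noise [4]. Say that a correlation has *order* $d$ if it involves $d$ inputs. Three benchmarks give different predictions for the order that an auditor must reach.

1. *Constant rates.* If the service always uses the probabilities $p_{\rm in}$ and $p_{\rm out}$, order 1 suffices, because a monotone rule is correlated with each of its inputs.
2. *One density.* If the auditor fixes $\alpha$ in advance, a conjunction or a disjunction can hide up to order $\Omega(k)$ (see §4).
3. *Unrestricted corruption.* If the service may alter a small constant fraction of the outcomes arbitrarily, the known order is $\sqrt k$, up to a logarithm. This is the result of Dachman-Soled, Feldman, Tan, Wan and Wimmer [5] for the uniform distribution, which builds on Bshouty and Tamon [6]. It is the closest earlier work.

**Our findings.**

When the auditor may vary the density, the answer is none of these. It is $k^{1/3}$, and we determine its dependence on the gap $\gamma$ as well. For symmetric noise and $\ln k\lesssim d\lesssim k$, the largest gap that can be hidden from all tests of order $d$ is
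$$\exp\big(-\Theta(d^{3/2}/\sqrt k)\big).$$
Within the range of our theorem, the difference $p_{\rm in}-p_{\rm out}$ alone determines the order up to constants. The ratio plays no separate role. We know of no published bound $o(k)$ on the exponent of exact identification for all monotone rules under this oracle.

The cube root comes from two opposite constraints on the range of densities over which a rule switches from off to on. If the range is wider than about $\ln(1/\gamma)/d$, monotonicity forces a correlation of order $d$. If it is narrower than about $\sqrt{d/k}$, a test of order $d$ can imitate a change of density and see across it. A hidden rule has to fit between these widths, and we show that a random DNF does.

Several tools are borrowed. The use of duality and hypercontractivity to remove low-order correlations follows [5]. The random DNF is Talagrand's [10]; see also [11]. The coupling in Lemma 2 is the directed noise operator used by Lifshitz [12]. Arpe and Mossel [7] used several densities to learn juntas without adversarial noise. The passage between low-order correlations and statistical query complexity follows a known pattern [5, 8], which has also been applied to Massart halfspaces [9]. Our contribution is the law itself, with both bounds. The construction also removes the logarithmic loss in [5].

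The result has limits. The computational lower bound concerns statistical queries [13], so it does not exclude constant-factor savings in the exponent such as those of [17]. It also concerns independent accounts. An auditor who can duplicate and correlate accounts may vote the noise away and use membership-query algorithms [16]. We have not optimized any constant.

## 2. PROBLEM FORMULATION & RESULTS

An account is a vector $x\in\{0,1\}^N$, and $|x|$ is its number of inputs. The targeting rule $f$ is a monotone Boolean function of at most $k$ of the $N$ inputs. Fix $0\le p_{\rm out}<p_{\rm in}\le1$ and put $\gamma=p_{\rm in}-p_{\rm out}$.

**Experiments and responses.**

A *response* for $f$ is a function $\eta$ with values in $[0,1]$ such that
$$\eta(x)\ge p_{\rm in}\ \text{ if } f(x)=1,\qquad \eta(x)\le p_{\rm out}\ \text{ if } f(x)=0 .$$
The service chooses a response, which may depend on all $N$ inputs. Account $x$ then has outcome $y=1$ with probability $\eta(x)$, independently of the other accounts.

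Write $\pi_\alpha$ for the product measure of density $\alpha\in(0,1)$, and $\mathbb E_\alpha$ for its expectation. The functions
$$\phi_S(x)=\prod_{i\in S}\frac{x_i-\alpha}{\sqrt{\alpha(1-\alpha)}}$$
form an orthonormal basis, and $\hat g(S)=\mathbb E_\alpha[g\phi_S]$. Let $P_d$ be the projection on the $\phi_S$ with $|S|\le d$, and $P_d^\circ$ the projection on those with $1\le|S|\le d$. Norms and projections refer to the density under discussion.

**The order of a rule.**

Call $\eta$ *$d$-flat at $\alpha$* if $P_d^\circ\eta=0$. This means that the outcome is independent of every set of $d$ inputs.

Let $f$ be a nonconstant rule on $\{0,1\}^k$. Its *order* is the least $d$ for which, at some density, no response for $f$ on $\{0,1\}^k$ is $d$-flat. The order lies between $1$ and $k$. Let $D=D(k,p_{\rm in},p_{\rm out})$ be the largest order of a nonconstant monotone rule on $k$ inputs. Adding unused inputs to a rule cannot lower its order, so $D$ also bounds the order of rules with fewer inputs. Put
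$$\Lambda=\ln(1/\gamma),\qquad \Delta=(k\Lambda^2)^{1/3}.$$

**THEOREM 1.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$ and $\gamma<1$.*

*(a) $D\le 1+\max\big\{55\Delta,\ \ln\frac{2}{\gamma(1-\gamma)}\big\}$.*

*(b) If $C(\ln k)^{3/2}/\sqrt k\le\Lambda\le ck$ and $\min\{p_{\rm out},1-p_{\rm in}\}\ge e^{-c\Delta}$, then*
$$c\Delta\le D\le56\Delta .$$

Some lower bound on the noise is needed in (b). If $p_{\rm out}=0$, a 1-flat response satisfies $\mathbb E_\alpha[|x|\eta]=k\alpha\,\mathbb E_\alpha\eta$ and vanishes at $x=0$. This is impossible for $\alpha<1/k$, so $D=1$.

For symmetric noise, $p_{\rm out}=1-p_{\rm in}=(1-\gamma)/2$, the noise condition follows from the range of $\Lambda$ after enlarging $C$. In that case $D$ is nonincreasing in $\gamma$, and solving (b) for $\gamma$ gives the largest concealable gap stated in §1.

In the next two theorems, $k,p_{\rm in},p_{\rm out}$ are fixed and known, and hidden constants depend on them.

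**THEOREM 2.** *For $0<\varepsilon<1$, there is an algorithm that identifies every monotone rule on at most $k$ of $N$ inputs, under every response, with probability at least $1-\varepsilon/N$. It uses $O(\ln(N/\varepsilon))$ independent accounts, drawn at a fixed finite list of densities, and $O(N^D\ln(N/\varepsilon))$ operations.*

A *symmetric statistical query* consists of a permutation-invariant distribution on accounts and a function $\psi(x,y)\in[-1,1]$. The answer is $\mathbb E\psi(x,y)$ up to an additive error $\tau$, the tolerance. Queries may be chosen adaptively. The algorithm of Theorem 2 can be run with $O(N^D)$ such queries of constant tolerance.

**THEOREM 3.** *Let $N$ be large and $\tau\ge12k^2/N$. Suppose that an algorithm makes symmetric statistical queries of tolerance $\tau$. Suppose also that, for every nonconstant monotone rule on at most $k$ inputs and every response, it names an input on which the rule depends with probability at least $1/2$. Then it makes $\Omega(\tau^2N^D)$ queries.*

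Finally, [5] proved the following statement with degree $\Omega(\varepsilon\sqrt k/\ln k)$, and noted that degree $O(\varepsilon\sqrt k)$ is the most possible.

**PROPOSITION 4.** *There are absolute constants $c,C>0$ with the following property. For $k\ge2$ and $C\ln k/\sqrt k\le\varepsilon\le1$, there are a monotone $f$ and a function $g:\{0,1\}^k\to[-1,1]$ such that, at density $1/2$, $\mathbb E|2f-1-g|\le\varepsilon$ and $\hat g(S)=0$ for all $|S|\le c\varepsilon\sqrt k$.*

## 3. WHY STRONG TARGETING CANNOT HIDE

Let $f$ be monotone and nonconstant on $\{0,1\}^k$. The function $\mu(\alpha)=\mathbb E_\alpha f$ increases continuously from $0$ to $1$. We measure densities on the scale $\ell(\alpha)=\ln\frac{\alpha}{1-\alpha}$.

**LEMMA 1.** *Let $\eta:\{0,1\}^k\to[0,1]$ be $d$-flat at $\alpha$, with $1\le d\le k$. Put $\sigma=\sqrt{d/(50k)}$. If $|\ell(\alpha')-\ell(\alpha)|\le\sigma$, then $|\mathbb E_{\alpha'}\eta-\mathbb E_\alpha\eta|\le e^{-d}$.*

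*Proof.* The likelihood ratio is
$$L=\frac{\pi_{\alpha'}}{\pi_\alpha}=\sum_S\kappa^{|S|}\phi_S,\qquad \kappa=\frac{\alpha'-\alpha}{\sqrt{\alpha(1-\alpha)}}.$$
We have $d\alpha/d\ell=\alpha(1-\alpha)$, and this derivative changes by a factor at most $e$ when $\ell$ moves by at most $1$. Hence $|\alpha'-\alpha|\le e\sigma\alpha(1-\alpha)$ and $\kappa^2\le2\sigma^2$. It follows that
$$\|L-P_dL\|_2^2=\sum_{j>d}\binom kj\kappa^{2j}\le e^{-3d}(1+e^3\kappa^2)^k\le e^{-3d+2e^3d/50}\le e^{-2d}.$$
By flatness, $\mathbb E_{\alpha'}\eta-\mathbb E_\alpha\eta=\mathbb E_\alpha[\eta(L-P_dL)]$. Apply Cauchy–Schwarz. ∎

**LEMMA 2.** *Let $\alpha_1<\alpha_2$, put $W=\ell(\alpha_2)-\ell(\alpha_1)$, and let $\alpha$ be their midpoint on the scale $\ell$. If $f$ has a response $\eta$ that is $d$-flat at $\alpha$, then*
$$\min\{\mu(\alpha_1),\,1-\mu(\alpha_2)\}\cdot\gamma^2/4\le e^{-dW/2}.$$

*Proof.* Couple $X_1\le X\le X_2$ with laws $\pi_{\alpha_1},\pi_\alpha,\pi_{\alpha_2}$, independently across coordinates. Corresponding coordinates of $X_1$ and $X$ have correlation
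$$\rho=\sqrt{\frac{\alpha_1(1-\alpha)}{(1-\alpha_1)\alpha}}=e^{-W/4}.$$
Thus $\mathbb E[\phi_S(X)\mid X_1]$ is $\rho^{|S|}$ times the basis function of $S$ at density $\alpha_1$. Consequently $\mathbb E[\eta(X)\mid X_1]$ has mean $\theta=\mathbb E_\alpha\eta$ and variance
$$\sum_{|S|>d}\rho^{2|S|}\hat\eta(S)^2\le e^{-dW/2}.$$
The same holds for $\mathbb E[\eta(X)\mid X_2]$.

By monotonicity, the first conditional expectation is at least $p_{\rm in}$ whenever $f(X_1)=1$. The second is at most $p_{\rm out}$ whenever $f(X_2)=0$. One of $p_{\rm in}-\theta$ and $\theta-p_{\rm out}$ is at least $\gamma/2$. Apply Chebyshev's inequality to the corresponding variable. ∎

**Proof of Theorem 1(a).**

Suppose that $f$ has a $d$-flat response at every density, and that $d\ge\ln\frac2{\gamma(1-\gamma)}$. Necessarily $1\le d<k$. It suffices to prove that $d\le55\Delta$.

Choose $\alpha_1,\alpha_2$ with $\mu(\alpha_1)=\gamma/8$ and $\mu(\alpha_2)=1-\gamma/8$. Lemma 2 gives
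$$W\le\frac2d\ln\frac{32}{\gamma^3}.\tag{1}$$

Now go from $\alpha_1$ to $\alpha_2$ in $n=\lceil W/\sigma\rceil$ steps, each of length at most $\sigma$ on the scale $\ell$. For a step from $\alpha$ to $\alpha'$, take a response $\eta$ that is $d$-flat at $\alpha$. The function $\eta-f$ takes values in $[p_{\rm in}-1,\,p_{\rm out}]$, an interval of length $1-\gamma$. By Lemma 1,
$$\mu(\alpha')-\mu(\alpha)\le1-\gamma+e^{-d}\le(1-\gamma)(1+\gamma/2).$$

The total increase of $\mu$ is $1-\gamma/4$. Each step contributes at most $1-\gamma/2$, so $n\ge2$. Each step also contributes at most $\frac32(1-\gamma)$, so $n\ge\frac1{2(1-\gamma)}$. Therefore
$$W\ge(n-1)\sigma\ge\frac{n\sigma}2\ge\frac{\sigma}{4(1-\gamma)}.\tag{2}$$
Since $1-\gamma\le\min\{1,\Lambda\}$, inequalities (1) and (2) give
$$\frac{d^{3/2}}{\sqrt{50k}}\le8(1-\gamma)(\ln32+3\Lambda)\le56\Lambda .$$
Hence $d^{3/2}\le400\sqrt k\,\Lambda$, and $d\le55\Delta$. ∎

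In the range of part (b) we have $\Delta\ge\max\{1,\ln k,\Lambda\}$ and $1-\gamma\ge1/(2\sqrt k)$. The logarithm in (a) is then at most $3\Delta$, which gives $D\le56\Delta$.

## 4. HOW WEAKER TARGETING HIDES

We need a single rule that hides at every density. Its responses must be exactly flat and must obey the oracle's inequalities at every account. The first lemma reduces this to an approximate statement.

**LEMMA 3.** *Let $\lambda=\min\{\alpha,1-\alpha\}$, and let $P$ be $P_d$ or $P^\circ_d$. If $\|Pg\|_2\le\delta(\sqrt\lambda/3)^d$, then there is $h$ with $\|h\|_\infty\le\delta$ and $P(g-h)=0$.*

*Proof.* Hypercontractivity [14, §10.3] states that every $q$ of degree at most $d$ satisfies $\|q\|_4\le(\sqrt3\,\lambda^{-1/4})^d\|q\|_2$. Together with $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, this gives $\|q\|_2\le(3/\sqrt\lambda)^d\|q\|_1$.

Thus $|\mathbb E_\alpha[gq]|\le\delta\|q\|_1$ for every $q$ in the range of $P$. By Hahn–Banach, this functional extends to $L^1(\pi_\alpha)$ with norm at most $\delta$. The extension has the form $q\mapsto\mathbb E_\alpha[hq]$ with $\|h\|_\infty\le\delta$. ∎

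Lemma 3 already justifies the second benchmark of §1. Fix $0<p_{\rm out}<p_{\rm in}<1$ and put $\delta=\min\{p_{\rm out},1-p_{\rm in}\}/2$. For $\alpha\le1/2$, the conjunction $f$ of $k$ inputs has variance at most $\alpha^k$. Correcting $\delta+(1-2\delta)f$ gives a response that is $d$-flat for $d=k/5-O(1)$. For $\alpha\ge1/2$, use the disjunction.

**A random rule.**

Let $1\le t\le k/1024$ and $s\le2^t$. Let $f$ be the disjunction of $s$ independent terms. Each term is the conjunction of $t$ inputs, drawn uniformly with replacement. The average of $f(x)$ over this choice depends only on $u=|x|/k$, and equals
$$F(u)=1-(1-u^t)^s.$$
We also view $F$ as a function of $x$. Put $d=\lfloor t/1000\rfloor$.

**LEMMA 4.** *For $\alpha\le0.65$ and any fixed $g:\{0,1\}^k\to[0,1]$,*
$$\mathbb E_f\,\|P_d[g\,(f-F)]\|_2^2\le10^d\,0.9^t .$$

*Proof.* Draw $x\sim\pi_\alpha$, and obtain $x'$ by resampling each coordinate with probability $9/10$. Every function $h$ satisfies
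$$\|P_dh\|_2^2\le10^d\sum_S10^{-|S|}\hat h(S)^2=10^d\,\mathbb E[h(x)h(x')].$$
Fix $x$ and $x'$. Let $A$, $B$ and $Z$ be the probabilities that one random term accepts $x$, accepts $x'$, and accepts both. Then
$$\operatorname{Cov}_f\big(f(x),f(x')\big)=(1-A-B+Z)^s-(1-A-B+AB)^s\le sZ .$$
It remains to bound the average of $Z$ over $x,x'$.

A coordinate equals $1$ in both vectors with probability $\alpha^2+\alpha(1-\alpha)/10\le0.446$. Reveal the $t$ inputs of the term one at a time. Each repeats an earlier one with probability at most $t/k$, and otherwise selects a fresh coordinate. Hence $\mathbb EZ\le(0.446+t/k)^t\le0.45^t$. Multiply by $s\le2^t$. ∎

**LEMMA 5.** *Let $s=2^t$ and $t\ge C'\ln k$, where $C'$ is a large absolute constant. Some outcome $f$ has all three properties below.*

*(i) $\mu(\alpha)\le\alpha^{t/4}$ for $\alpha\le1/16$.*

*(ii) $f(x)=1$ whenever $|x|\ge0.6k$.*

*(iii) For every $\alpha\in[1/16,0.65]$, and every $g:\{0,1\}^k\to[0,1]$ that depends only on $|x|$, we have $\|P_d[g\,(f-F)]\|_2\le e^{-t/20}$.*

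*Proof.* A term has fewer than $t/2$ distinct inputs with probability at most $2^t(t/k)^{t/2}\le16^{-t}$. So, except with probability $8^{-t}$, no term does. In that case $\mu(\alpha)\le2^t\alpha^{t/2}$, which gives (i).

Property (ii) fails with probability at most $2^k\exp(-1.2^t)$, which is below $1/4$.

For (iii), put $h_j=(f-F)\mathbf 1_{|x|=j}$, and take $k$ equally spaced densities in $[1/16,0.65]$. Apply Lemma 4 and Markov's inequality to the sum over these densities and over $j$. With probability at least $3/4$, each of them satisfies
$$\|P_dh_j\|_2^2\le4k(k+1)\,10^d\,0.9^t\quad\text{for all } j.$$

Any $\alpha$ in the interval is within $1/k$ of a grid density $\alpha'$. The ratio $\pi_\alpha/\pi_{\alpha'}$ lies in $[e^{-16},e^{16}]$, and it is constant on the support of $h_j$. Write $\|P_dh_j\|_2$ as the supremum of $\mathbb E[h_jq]/\|q\|_2$ over $q$ of degree at most $d$. Passing from $\alpha'$ to $\alpha$ multiplies this quotient by at most $e^{16}\cdot e^{8}$.

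Since $g(f-F)$ is a combination of the $h_j$ with coefficients in $[0,1]$,
$$\|P_d[g(f-F)]\|_2\le e^{24}(k+1)\sqrt{4k(k+1)\,10^d\,0.9^t}.$$
We have $\sqrt{10^d\,0.9^t}\le e^{-0.051t}$, so this is at most $e^{-t/20}$ when $C'$ is large. The three failure probabilities sum to less than $1$. ∎

**Proof of the lower bound in Theorem 1(b).**

Complementing all inputs and the outcome preserves monotonicity and order. It replaces $(p_{\rm out},p_{\rm in})$ by $(1-p_{\rm in},1-p_{\rm out})$. We may therefore assume that $p_{\rm out}\le1-p_{\rm in}$.

Take $t=\lfloor\Delta/1024\rfloor$. For $C$ large and $c$ small, Lemma 5 applies; let $f$ be the rule it provides. We construct a $d$-flat response at every density. This gives $D>d$, and hence $D=\Omega(\Delta)$.

*Step 1: leave room for a correction.* Put $\delta=\sqrt\gamma\,p_{\rm out}/4$. We have $\Lambda/\Delta=(\Lambda/k)^{1/3}\le c^{1/3}$ and $p_{\rm out}\ge e^{-c\Delta}$. So our choice of constants ensures that $\delta\ge e^{-t/25}$. Define
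$$r_0=\frac{p_{\rm out}-2\delta}{1-2\delta},\qquad r_1=\frac{p_{\rm in}}{1-2\delta},\qquad \gamma'=r_1-r_0=\frac{\gamma+2\delta}{1-2\delta}.$$
Then $0\le r_0\le1-r_1$, and so $1-r_0\ge(1+\gamma')/2\ge\sqrt{\gamma'}$. Also $8\delta\le\sqrt\gamma(1-\gamma)$, which implies $\gamma'\le\sqrt\gamma$.

It suffices to find, at each density, a function $\eta'$ with values in $[0,r_0]$ where $f=0$ and in $[r_1,1]$ where $f=1$, such that
$$\|P_d^\circ\eta'\|_2\le\delta(\sqrt\lambda/3)^d.\tag{3}$$
Indeed, $\delta+(1-2\delta)\eta'$ takes values in $[\delta,p_{\rm out}-\delta]$ and $[p_{\rm in}+\delta,1-\delta]$ respectively. Lemma 3 then turns it into a $d$-flat response.

*Step 2: extreme densities.* Suppose that $\alpha<1/16$ or $\alpha>0.65$, and take $\eta'=r_0+\gamma'f$. The left side of (3) is at most $\sqrt{\min\{\mu(\alpha),1-\mu(\alpha)\}}$. Since $\lambda<1/e$, the right side is at least $\lambda^{t/25+2d}\ge\lambda^{t/20}$.

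For $\alpha<1/16$, property (i) gives $\sqrt{\mu(\alpha)}\le\lambda^{t/8}$, and (3) follows.

For $\alpha>0.65$, property (ii) and the Chernoff bound give
$$1-\mu(\alpha)\le e^{-k\,\mathrm{KL}(0.4\|\lambda)}\le\lambda^{c_0k}$$
for an absolute $c_0>0$. Here we use that $\mathrm{KL}(0.4\|\lambda)/\ln(1/\lambda)$ is continuous and positive on $(0,0.35]$, and tends to $0.4$ at $0$. Since $t/k\le c^{2/3}$, inequality (3) follows when $c$ is small.

*Step 3: central densities.* Let $\alpha\in[1/16,0.65]$ and $\omega=\sqrt{t/k}\le1/32$. Put $F_\pm=F(\alpha\pm\omega)$. The map $v\mapsto1-(1-v)^s$ is concave and vanishes at $0$, so $F(u)/u^t$ is nonincreasing. Thus
$$\frac{F_+}{F_-}\le\Big(\frac{\alpha+\omega}{\alpha-\omega}\Big)^t\le e^{64\,t^{3/2}/\sqrt k}\le e^{\Lambda/4}\le\frac1{\sqrt{\gamma'}}.\tag{4}$$
This is the step that restricts $t$ to be $O(\Delta)$.

Put $\theta=r_1F_+$. For $|u-\alpha|\le\omega$ we have $r_1F(u)\le\theta$. By (4) and $1-r_0\ge\sqrt{\gamma'}$, we also have
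$$r_0+(1-r_0)F(u)\ \ge\ r_0+\gamma'F_+\ \ge\ \theta .$$
These two expressions are the smallest and largest values of $b+(a-b)F(u)$ over $a\in[r_1,1]$ and $b\in[0,r_0]$. We can therefore choose $a(u)$ and $b(u)$ in these intervals with
$$b(u)+\big(a(u)-b(u)\big)F(u)=\theta\qquad\text{whenever }|u-\alpha|\le\omega .$$
For other $u$, take $a=r_1$ and $b=r_0$.

Let $\eta'=b+(a-b)f$. Then
$$\eta'=\theta+(a-b)(f-F)+R,$$
where $|R|\le1$ and $R$ vanishes when $|u-\alpha|\le\omega$. Hoeffding's inequality gives $\|R\|_2^2\le2e^{-2t}$. With property (iii),
$$\|P_d^\circ\eta'\|_2\le e^{-t/20}+\sqrt2\,e^{-t}\le2e^{-t/20}.$$
The right side of (3) is at least $e^{-t/25}\,12^{-d}\ge e^{-0.043t}$. Since $t$ is large, (3) holds. ∎

**Proof of Proposition 4.**

Take $t=\lfloor c_1\varepsilon\sqrt k\rfloor$ for a small absolute $c_1$, and $s=\lceil2^t\ln2\rceil$. For $C$ large, $t\ge25\ln k$. Put
$$g_0=\frac{f-F}{\max\{F,1-F\}}.$$
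Then $|g_0|\le1$ and $|2f-1-g_0|\le2|2F-1|$.

Apply Lemma 4 with the weight $1/(2\max\{F,1-F\})$, and then Lemma 3. This gives an outcome $f$ and a function $h$ with $P_d(g_0-h)=0$ and $\|h\|_\infty\le\delta:=2e^{-t/25}$. Set $g=(g_0-h)/(1+\delta)$, so that $|g|\le1$ and $|g-g_0|\le2\delta$.

We have $F(1/2)=1/2+O(2^{-t})$ and $0\le F'(u)\le t/u$. Also $\mathbb E|u-1/2|\le1/(2\sqrt k)$ and $\Pr[u<1/4]\le e^{-k/8}$. Hence
$$\mathbb E|2f-1-g|=O\big(t/\sqrt k+e^{-t/25}\big),$$
which is at most $\varepsilon$ for $c_1$ small and $C$ large. ∎

## 5. FROM ORDER TO RUNNING TIME

**Proof of Theorem 2.**

For each nonconstant monotone rule $g$ on at most $k$ inputs, fix a density $\alpha_g$ at which no response is $D$-flat. There are finitely many such rules up to renaming, and the responses of each form a compact set. So there is a constant $\beta>0$ such that every response for $g$ has, at $\alpha_g$, a coefficient of magnitude at least $\beta$ on some set of size between $1$ and $D$.

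Draw $O(\ln(N/\varepsilon))$ accounts at each $\alpha_g$ and at density $1/2$. For $|K|\le k$, $z\in\{0,1\}^K$, a listed density $\alpha$, and $S$ disjoint from $K$ with $1\le|S|\le D$, define
$$e(K,z,\alpha,S)=\mathbb E_\alpha[\,y\,\phi_S(x)\mid x_K=z\,].$$
This is the mean of $y\,\phi_S(x)\mathbf 1_{x_K=z}/\pi_\alpha(z)$, which is bounded by a constant. There are $N^{O(1)}$ such quantities. By Hoeffding's inequality, all their empirical estimates are within $\beta/3$, except with probability $\varepsilon/(2N)$. Assume that they are.

Grow a tree of sets from the root $\emptyset$. The children of $K$ are the sets $K\cup S$ of size at most $k$ for which some estimate of $e(K,z,\alpha,S)$ has magnitude at least $2\beta/3$. By Parseval's identity, at most $9/\beta^2$ sets $S$ qualify for each pair $(z,\alpha)$. The tree therefore has constant size, and building it takes $O(N^D\ln(N/\varepsilon))$ operations.

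Let $J$ be the set of inputs on which $f$ depends. We claim that $J$ is a node. If a node $K$ is a proper subset of $J$, then some assignment $x_K=z$ leaves a nonconstant monotone rule $g$ on $J\setminus K$. The function
$$\mathbb E_{\alpha_g}[\eta\mid x_K=z,\ x_{J\setminus K}]$$
is a response for $g$. Hence $|e(K,z,\alpha_g,S)|\ge\beta$ for some admissible $S\subseteq J\setminus K$, and $K$ has a larger child contained in $J$. The claim follows by induction.

Finally, consider all monotone rules $h$ whose inputs lie in a node. Return the one that maximizes the empirical mean of $(y-\bar p)h(x)$ at density $1/2$, where $\bar p=(p_{\rm in}+p_{\rm out})/2$. For $h\ne f$,
$$\mathbb E_{1/2}[(y-\bar p)(f-h)]\ge\frac\gamma2\Pr[f\ne h]\ge\frac\gamma2\,4^{-k}.$$
A union bound over the $O(N^k)$ possible rules shows that $f$ is returned, except with a further probability $\varepsilon/(2N)$. ∎

**Proof of Theorem 3.**

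Take a rule $f$ on $k$ inputs of order $D$. At each density $\alpha$, choose a $(D-1)$-flat response $\eta_\alpha$, and let $\theta_\alpha$ be its mean. For $\alpha\in\{0,1\}$, choose any response, and let $\theta_\alpha$ be its value on the empty or full account.

Place $f$ on a uniformly random ordered $k$-tuple $J$ of inputs. The service uses the response $\eta_{|x|/N}(x_J)$. We compare it with the *null service*, which shows the ad with probability $\theta_{|x|/N}$ and does not depend on $J$.

Consider first a query $\psi$ on uniformly random accounts of size $n$, and write $\mathbb E_n$ for this average. Put $\alpha=n/N$, $g=\eta_\alpha-\theta_\alpha$ and $\bar\psi(x)=\psi(x,1)-\psi(x,0)$. The values of the query under the two services differ by $\mathbb E_n[\bar\psi(x)g(x_J)]$.

Let $H$ be the law of $x_J$. Coupling sampling with and without replacement gives $\sum_z|H(z)-\pi_\alpha(z)|\le k^2/N$. We replace $g$ by a function $\tilde g$ adapted to $H$.

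- If $k\le n\le N-k$, then $H\ge k^{-k}\pi_\alpha$. Put $\tilde g=g\pi_\alpha/H$. Then $|\tilde g|\le k^k$ and $\mathbb E_H|g-\tilde g|\le k^2/N$.
- Otherwise $\pi_\alpha$ has mass at least $1-k^2/N$ at one point. Since $g$ has mean zero, $\mathbb E_H|g|\le3k^2/N$. Put $\tilde g=0$.

In both cases the difference between the services is within $6k^2/N\le\tau/2$ of
$$A_n(J)=\mathbb E_n[\bar\psi(x)\tilde g(x_J)].$$

We claim that $\mathbb E_J A_n(J)^2=O(N^{-D})$. Only the first case needs proof. For a monomial $x_T$, the conditional expectation $\mathbb E_n[x_T\mid x_J]$ is a polynomial in $x_J$ of degree at most $|T|$. By flatness, $\tilde g(x_J)$ is therefore orthogonal under $\mathbb E_n$ to all polynomials of degree less than $D$.

We use the standard decomposition of functions on accounts of size $n$ (see [15]). They form an orthogonal sum of pairwise non-isomorphic, absolutely irreducible representations $V_j$ of the symmetric group, for $0\le j\le\min\{n,N-n\}$. The dimension of $V_j$ is $\binom Nj-\binom N{j-1}$, and $V_0\oplus\dots\oplus V_j$ consists of the polynomials of degree at most $j$.

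The function $\tilde g(x_J)$ has components only for $D\le j\le k$. Schur orthogonality gives
$$\mathbb E_JA_n(J)^2=\sum_{j=D}^k\frac{\|\bar\psi_j\|_2^2\,\|\tilde g_j\|_2^2}{\dim V_j}=O(N^{-D}),$$
which proves the claim.

Every permutation-invariant distribution is a mixture over $n$, so the same bound holds for a general query by convexity. By Markov's inequality, the null value is an invalid answer to a given query with probability $O(\tau^{-2}N^{-D})$ over $J$.

Let the oracle return the null value whenever it is valid. Fix the algorithm's coins and run it on the null answers. Its $Q$ queries and its output are then independent of $J$. The output belongs to $J$ with probability at most $k/N$, and the actual run differs from this one with probability $O(Q\tau^{-2}N^{-D})$. Success with probability $1/2$ thus requires $Q=\Omega(\tau^2N^D)$. ∎
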